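\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\let\eps=\varepsilon
\DeclareMathOperator{\Dim}{Dim}
\DeclareMathOperator{\depth}{depth}
\newcommand{\KS}{\mathrm{C}}
\newcommand{\KD}{\mathrm{D}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cnd}{\mskip 1mu|\mskip 1mu}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Normal oracles and finite-state depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By the Ku\v{c}era--G\'acs theorem, every bit sequence can be computed from a Martin-L\"of random one. What can be stored in a \emph{normal} sequence if the reader is a finite automaton? We measure the information about a sequence $\alpha$ that an oracle $\beta$ fails to supply by the conditional strong finite-state dimension $\Dim(\alpha\cnd\beta)$, introduced by Nandakumar, Pulari and S and studied by Shen.

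We prove that the infimum of $\Dim(\alpha\cnd\beta)$ over all normal $\beta$ equals the \emph{finite-state depth} of $\alpha$, i.e., the compression gap in the definition of deep sequences given by Doty and Moser (2007). The infimum stays the same if a deterministic automaton may read the oracle from left to right at its own pace. When the depth is zero, the infimum is attained. Thus $\Dim(\alpha\cnd\beta)=0$ for some normal $\beta$ if and only if $\alpha$ is not finite-state deep; this also turns out to be equivalent to the continuity of the entropy rate on the set of limit measures of $\alpha$. In contrast, for every depth strictly between $0$ and $1$ there is a sequence for which the infimum of $\Dim(\alpha\cnd\beta)$ is not attained.
\end{abstract}

\section{Introduction}

We first recall what a random oracle can do in computability theory, and then see what changes when memory is finite. (For background on normality and finite-state dimensions see~\cite{dllm,shen}.)

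\subsection{Random and normal oracles}

Ku\v{c}era~\cite{kucera} and G\'acs~\cite{gacs} proved that every bit sequence $\alpha$ is computable from some Martin-L\"of random sequence $\beta$. In other words, the requirement to look random does not restrict what an oracle may know.

For finite automata the role of randomness is played by normality, and the literal translation of this theorem is false. Nandakumar, S and Tiwari~\cite{nst} recently showed that the output of a finite-state transducer on a normal input always has limit frequencies of letters. This excludes even a sequence made of rapidly growing runs of zeros and ones. Such a sequence, however, carries almost no information: an automaton can print it if we occasionally tell it to switch.

Conditional finite-state dimensions allow us to ignore rare hints of this kind. They were defined in~\cite{nps}, and Shen~\cite{shen} characterized them in terms of descriptions. Roughly speaking, the strong dimension $\Dim(\alpha\cnd\beta)$ is the number of advice bits per output bit that an automaton with oracle $\beta$ needs to produce all long prefixes of $\alpha$. (For the dimension $\dim(\alpha\cnd\beta)$ infinitely many prefixes are enough.) So we can ask:
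\begin{quote}
\emph{Given $\alpha$, how small can $\Dim(\alpha\cnd\beta)$ be for a normal $\beta$? When can it be zero?}
\end{quote}

\subsection{An obstacle}

One could expect that it can always be zero. For a stationary ergodic binary source the corresponding statement is true: by Sinai's theorem~\cite{sinai}, an independent process accounts for all the entropy of the source.

For an individual sequence there is an obstacle. Let $w_k$ be the concatenation of all $k$-bit strings, and let $\alpha$ repeat $w_k$ for a very long time, then do the same with a larger $k$, and so on. A normal sequence is statistically independent of every periodic one, so in the long run it tells nothing about $w_kw_kw_k\ldots$ A large automaton needs no help here, since it can remember $w_k$. But one automaton has to serve all the prefixes, and for large $k$ it is too small.

\subsection{Depth}

In this example every automaton is beaten, from time to time, by a larger one. Doty and Moser~\cite{dm} called such sequences \emph{finite-state deep}, by analogy with Bennett's logical depth~\cite{bennett}. They proved that deep sequences exist, that normal sequences and sequences of strong dimension zero are shallow (not deep), and that an information-lossless transducer cannot turn a shallow sequence into a deep one.

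Their definition compares two decompressors and does not mention oracles. Bennett also had a definition of another type: a sequence is \emph{weakly deep} if it cannot be obtained from a random sequence within a computable time bound. Our question asks for the finite-state counterpart of this second notion.

\subsection{What follows}

We show that depth is the only obstacle, and that it gives the exact answer. The infimum of $\Dim(\alpha\cnd\beta)$ over normal $\beta$ equals the gap in the definition of Doty and Moser, and zero is attained exactly for shallow sequences. So the Ku\v{c}era--G\'acs theorem does have a finite-state version once negligible advice is allowed, and we determine the class of sequences for which it holds. The lower bound remains true for automata that read the oracle asynchronously; these include all transducers, lossless or not.

The main work is to construct the oracles. It uses several known ideas: successive small corrections, as in Ornstein's approach to Sinai's theorem~\cite{ornstein}; Marton's coupling~\cite{marton}; and hashing~\cite{ill}. What we need in addition is a bound that is uniform over all prefixes, whose statistics may have no limit. Non-uniform convergence of entropies is a known obstacle in a different coding problem, that of symbolic extensions~\cite{bd}.

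Section~\ref{sec:def} contains the definitions and the statements, and Section~\ref{sec:proof} contains the proofs.

\section{Formal definitions}\label{sec:def}

All sequences are binary, all logarithms have base $2$, and $\alpha_N$ is the $N$-bit prefix of $\alpha$. \emph{Block sizes are always powers of two}, so a smaller block size divides a larger one.

\subsection{Block entropies}

Let $A$ and $B$ be jointly distributed random strings of the same fixed length. Cut them into $k$-bit blocks, dropping the incomplete block if there is one. Choose a block number uniformly and independently of $A,B$, and let $A^{(k)}$ and $B^{(k)}$ be the two blocks with this number. We put
\[
h_k(A)=\frac{H(A^{(k)})}{k},\qquad h_k(A\cnd B)=\frac{H(A^{(k)}\cnd B^{(k)})}{k}.
\]
This notation applies to ordinary strings too; then only the block number is random. The conditional finite-state dimensions are
\[
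\dim(\alpha\cnd\beta)=\lim_k\liminf_N h_k(\alpha_N\cnd\beta_N),\qquad
\Dim(\alpha\cnd\beta)=\lim_k\limsup_N h_k(\alpha_N\cnd\beta_N).
\]
Both limits over $k$ exist and equal the infima, even when all integers $k$ are allowed~\cite{nps,shen}, so nothing is lost by using powers of two. Omitting the condition, we get $\dim(\alpha)$ and $\Dim(\alpha)$. A sequence $\beta$ is normal if and only if $\dim(\beta)=1$~\cite{bhv}. In a normal sequence both aligned and non-aligned blocks are equidistributed.

\subsection{Oracles with a moving head}

In the definition above the oracle is synchronized with the sequence. We also consider a more liberal model. A \emph{decoder} is a deterministic finite automaton with an initial state. Each state prescribes one action: to read the next oracle bit, to read the next advice bit, or to write a specified output bit. The next state is determined by the current one and by the bit read, if any.

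For a decoder $T$, let $\KS_T(x\cnd\beta)$ be the minimal length of an advice string that suffices for $T$ with oracle $\beta$ to write $x$ as the beginning of its output ($+\infty$ if there is no such string). Put
\[
\Dim^*(\alpha\cnd\beta)=\inf_T\limsup_N\frac{\KS_T(\alpha_N\cnd\beta)}{N}.
\]
Oracle bits are free, and their number is not restricted.

\subsection{Finite-state depth}

A \emph{transducer} is a deterministic finite automaton that reads one bit and writes a string (possibly empty) at each transition. Following~\cite{dm}, fix a standard binary encoding of transducers. Let $\KD^s(x)$ be the minimal length of an input on which some transducer with an encoding of at most $s$ bits outputs $x$. We consider only those $s$ for which the identity transducer is available. Define
\[
\depth(\alpha)=\inf_s\ \sup_t\ \limsup_N\frac{\KD^s(\alpha_N)-\KD^t(\alpha_N)}{N}.
\]
This is a number in $[0,1]$. Definition~3.5 in~\cite{dm} says exactly that $\alpha$ is \emph{finite-state deep} if this number is positive, and \emph{finite-state shallow} if it is zero. (Variants with other quantifiers have also been studied; we do not use them.)

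\subsection{Limit measures}

Count the frequencies of all words in $\alpha_N$ using a sliding window. If they all converge along some sequence of lengths $N\to\infty$, their limits define a stationary measure, called a \emph{limit measure} of $\alpha$. The set $V(\alpha)$ of limit measures is non-empty and compact in the weak topology (convergence of the probabilities of all words). For a stationary measure $\mu$, let $g_k(\mu)$ be the entropy of $k$ consecutive bits divided by $k$. The functions $g_k$ are continuous and decrease to the \emph{entropy rate} $h(\mu)$.

\subsection{Main results}

\begin{theorem}\label{th:formula}
For every sequence $\alpha$,
\[
\inf_\beta\Dim(\alpha\cnd\beta)=\inf_\beta\Dim^*(\alpha\cnd\beta)=\depth(\alpha),
\]
where both infima are taken over all normal sequences $\beta$.
\end{theorem}

\begin{theorem}\label{th:zero}
The following properties of a sequence $\alpha$ are equivalent:
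\begin{itemize}
\item[\textup{(a)}] $\Dim(\alpha\cnd\beta)=0$ for some normal $\beta$;
\item[\textup{(b)}] $\Dim^*(\alpha\cnd\beta)=0$ for some normal $\beta$;
\item[\textup{(c)}] $\alpha$ is finite-state shallow;
\item[\textup{(d)}] the restriction of the entropy rate to $V(\alpha)$ is continuous.
\end{itemize}
\end{theorem}

For example, (d) holds if all words have limit frequencies in $\alpha$, since then $V(\alpha)$ is a single point.

The implication from (c) to (a) says that the infimum in Theorem~\ref{th:formula} is attained when it is zero. This requires a separate construction, and the corresponding statement fails for all intermediate values.

\begin{theorem}\label{th:gap}
There is a sequence of depth $1$. For every $\delta\in(0,1)$ there is a sequence $\alpha$ of depth $\delta$ such that $\Dim(\alpha\cnd\beta)>\delta$ for every normal $\beta$.
\end{theorem}

It is essential that we use the strong dimension. In Section~\ref{subsec:weak} we check that $\dim(\alpha\cnd\beta)$ can be made zero for every $\alpha$.

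\section{Proofs}\label{sec:proof}

\subsection{Basic tools}

We use three standard properties of block entropies.
\begin{itemize}
\item \emph{Monotonicity.} If $k\le l$ and $l$ divides the length of the strings, then $h_l(A\cnd B)\le h_k(A\cnd B)$. This is the doubling argument of~\cite[Section~3.1]{shen}; the condition may also be absent, or consist of two strings.

\item \emph{Mixtures.} If the distribution of $(A^{(k)},B^{(k)})$ is a mixture of the distributions of $(A_j^{(k)},B_j^{(k)})$ with weights $w_j$, then
\begin{equation}\label{eq:mix}
\sum_j w_jh_k(A_j\cnd B_j)\le h_k(A\cnd B)\le\sum_j w_jh_k(A_j\cnd B_j)+\frac{H(w)}{k}.
\end{equation}
Indeed, adding the index $j$ to the condition decreases the entropy by an amount between $0$ and $H(w)$.

\item \emph{Chain rule.} $h_k(A)+h_k(B\cnd A)=h_k(B)+h_k(A\cnd B)$.
\end{itemize}
For a fixed $k$ all these quantities are uniformly continuous functions of the distribution of blocks, so a vanishing fraction of blocks changes them by $o(1)$. Note also that $H(Z)\le\E|Z|+\log(L+1)$ for a random string $Z$ of length at most $L$.

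We also need a lemma from~\cite[Section~3.1]{shen}: each finite alphabet has a \emph{finite} family of prefix-free codes that contains, for any distribution $P$ on this alphabet, a code of average length at most $H(P)+1$. It has two consequences.

First, for every $L$ there is an $s$ with the following property. If $x=X_1\ldots X_Mz$, where all $|X_j|\le L$, and $X$ is $X_j$ for a uniformly random $j$, then
\begin{equation}\label{eq:code}
\KD^s(x)\le M(H(X)+2)+|z|+1.
\end{equation}
To see this, take the strings of length at most $L$ as letters, and build a transducer for each code in the family. It reads a flag bit. After flag $0$ it decodes one letter and reads the next flag; after flag $1$ it copies the rest of the input.

Second,
\begin{equation}\label{eq:star}
\Dim^*(\alpha\cnd\beta)\le\Dim(\alpha\cnd\beta).
\end{equation}
For a given $k$, the decoder reads from the advice one of finitely many tables that assign a code to each $k$-bit oracle block. Then it repeatedly reads an oracle block and a codeword, and writes the decoded block. With the best table the advice for $\alpha_N$ has length at most $N(h_k(\alpha_N\cnd\beta_N)+1/k)+O(1)$.

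\subsection{From transducers to block entropies}

We start by expressing depth in terms of frequencies. Let
\[
d_k(\alpha)=\sup_{l\ge k}\ \limsup_N\bigl(h_k(\alpha_N)-h_l(\alpha_N)\bigr).
\]
By monotonicity, $d_k(\alpha)$ does not increase with $k$. The two estimates in the next lemma are the usual ones relating compression to block entropy (cf.~\cite{zl,dm-lossy}). We need them for each prefix, and not only in the limit.

\begin{lemma}\label{lem:blocks}
Let $\eps>0$.
\begin{itemize}
\item[\textup{(i)}] For every $k$ there is an $s$ such that $\KD^s(x)/|x|\le h_k(x)+\eps$ for all long enough $x$.
\item[\textup{(ii)}] For every $s$ and every large enough $k$ we have $h_k(x)\le\KD^s(x)/|x|+\eps$ for all long enough $x$.
\end{itemize}
Consequently, $\depth(\alpha)=\lim_kd_k(\alpha)$.
\end{lemma}

\begin{proof}
For (i), apply~\eqref{eq:code} to blocks of a size $l\ge k$ with $2/l<\eps$, and use monotonicity.

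For (ii), let $c$ bound the number of states and the output length of a transition for all transducers of size at most $s$, and let $k>c$. Suppose that one of them produces $x$ from an input of length $\KD^s(x)$. Charge each input bit to the block containing the first output position that is still empty when this bit is read. A complete block is determined by the input bits charged to it, the state in which the first of them is read, and the at most $c$ bits of the block that were written earlier.

Let $m$ be the number of bits charged to a random block. To specify the block, we give $\min(m,k)$, and then either these data (if $m<k$) or the block itself. Hence
\[
kh_k(x)\le\E m+O(\log k)\le\frac{\KD^s(x)}{\lfloor|x|/k\rfloor}+O(\log k),
\]
where the constant depends only on $s$. This gives (ii).

Now, given $k$, choose $s$ by (i); given any $t$, choose $l\ge k$ by (ii). For large $N$ we get
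\[
(\KD^s(\alpha_N)-\KD^t(\alpha_N))/N\le h_k(\alpha_N)-h_l(\alpha_N)+2\eps.
\]
So $\depth(\alpha)\le d_k(\alpha)$ for every $k$. Exchanging the roles of (i) and (ii), we get $\inf_kd_k(\alpha)\le\depth(\alpha)$.
\end{proof}

\subsection{From block entropies to limit measures}

Let $g_k(\alpha_N)$ be the entropy of a random non-aligned $k$-bit window in $\alpha_N$, divided by $k$. For fixed $k\le l$ we have
\[
g_l(\alpha_N)\le h_k(\alpha_N)+2k/l+o(1),\qquad h_l(\alpha_N)\le g_k(\alpha_N)+2k/l+o(1).
\]
For the first inequality, specify the position of an $l$-bit window modulo $k$. Given this position, the window consists of at most $l/k$ aligned blocks, each distributed asymptotically as $\alpha_N^{(k)}$, and at most $k$ other bits. For the second one, cut an aligned $l$-bit block into $k$-bit windows and at most $k$ other bits. There are $k$ possible offsets for the cuts. Average the resulting $k$ bounds and use the concavity of entropy.

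As at the end of the proof of Lemma~\ref{lem:blocks}, these inequalities allow us to replace $h$ by $g$ in the formula for depth. By compactness, $\limsup_N(g_k(\alpha_N)-g_l(\alpha_N))$ is the maximum of $g_k-g_l$ on $V(\alpha)$. Taking the supremum over $l$, we get
\[
\depth(\alpha)=\lim_k\ \sup_{\mu\in V(\alpha)}\bigl(g_k(\mu)-h(\mu)\bigr).
\]
So $\alpha$ is shallow if and only if $g_k\to h$ uniformly on $V(\alpha)$. For a decreasing sequence of continuous functions on a compact set, this happens if and only if the limit is continuous (Dini's theorem). Thus (c) and (d) in Theorem~\ref{th:zero} are equivalent.

\subsection{From normal oracles to depth}

For a synchronous oracle the lower bound in Theorem~\ref{th:formula} is short. Let $k\le l$. By the chain rule,
\begin{align*}
h_k(\alpha_N)-h_l(\alpha_N)={}&[h_k(\beta_N)-h_l(\beta_N)]+[h_k(\alpha_N\cnd\beta_N)-h_l(\alpha_N\cnd\beta_N)]\\
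&-[h_k(\beta_N\cnd\alpha_N)-h_l(\beta_N\cnd\alpha_N)].
\end{align*}
The second bracket is at most $h_k(\alpha_N\cnd\beta_N)$, and the third one is at least $-o(1)$. Therefore
\[
\depth(\alpha)\le\depth(\beta)+\Dim(\alpha\cnd\beta)
\]
for all $\alpha$ and $\beta$, and the first term vanishes when $\beta$ is normal. Informally, if $\alpha$ is locally visible in $\beta$, a large-scale regularity of $\alpha$ can be used to compress $\beta$. The same idea works for a moving head, but now we have to cut the computation into pieces instead of the sequences.

\begin{lemma}\label{lem:lower}
If $\beta$ is normal, then $\depth(\alpha)\le\Dim^*(\alpha\cnd\beta)$.
\end{lemma}

\begin{proof}
Fix a decoder $T$ and let $\tau=\limsup_N\KS_T(\alpha_N\cnd\beta)/N$. We may assume that $\tau<1$. For a large $N$ take a shortest advice $p$, so $|p|\le N$, and consider the run of $T$ until it writes the $N$th bit. The constants in the $O$-notation below depend only on $T$.

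\emph{The run has linear length.} Call a state dead if no writing state is reachable from it. Dead states do not occur in our run. From a non-dead oracle-reading state, some string of oracle bits leads to a state of another type. Hence there is a non-empty word $w$ that cannot be read, starting from any oracle-reading state, without entering a dead state or a state of another type. (Consider the starting states one by one, and extend $w$ whenever it is not yet good for the current one.)

Each occurrence of $w$ in the scanned part of $\beta$ therefore causes a step that writes a bit or reads advice, and disjoint occurrences cause different steps. There are at most $2N$ such steps. Since $\beta$ is normal, the scanned part has length $O(N)$. So for large $N$ the run has between $N$ and $cN$ steps, where $c$ depends only on $T$.

\emph{Stages.} Fix $L\ge2$ and a block size $l$, and choose $R$ such that $l+\log(RL)\le R$. Cut the run into \emph{stages} of $L$ steps, group the stages into \emph{rounds} of $R$ stages, and drop the last incomplete round. Let $M\le cN/L$ be the number of stages left. For a uniformly random stage, let $X$ be the string written, and let $Y$ and $P$ be the strings read from the oracle and from the advice. Since $X$ is determined by $Y$, $P$ and the state at the beginning of the stage,
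\begin{equation}\label{eq:stage}
H(X)+H(Y\cnd X)=H(X,Y)\le\E|Y|+\E|P|+O(\log L).
\end{equation}

\emph{Rounds.} For a uniformly random round, let $X'$ be the string written and $Y'$ the string read from the oracle. We claim that for large $N$
\begin{align*}
H(Y')&\ge R\,\E|Y|-O(\log(RL)),\\
H(Y'\cnd X')&\le R\,H(Y\cnd X)+R\log(L+1),\\
H(X')&\le(R/M)\,Nh_l(\alpha_N)+O(l+\log(RL)).
\end{align*}
By normality, a non-empty word $y$ of length at most $RL$ occurs at most $2cN2^{-|y|}$ times in the first $cN$ bits of $\beta$. There are at least $N/(2RL)$ rounds, so $\Pr[Y'=y]\le4cRL\,2^{-|y|}$. This is also true for the empty word, and the first inequality follows.

For the second inequality, specify the lengths of the $R$ pieces of $X'$ written during the stages. Then describe each piece of $Y'$ given the corresponding piece of $X'$, and use the concavity of conditional entropy.

For the third one, note that $X'$ consists of several aligned $l$-bit blocks of $\alpha_N$ and fewer than $2l$ other bits; the layout is specified by $O(\log(RL))$ bits. Let $Q$ be the distribution of $\alpha_N^{(l)}$. Since entropy does not exceed cross-entropy, we may charge $-\log Q(a)$ for each complete block $a$. Different rounds contain different blocks, so the total charge over the $M/R$ rounds is at most $Nh_l(\alpha_N)$.

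\emph{Conclusion.} Substitute these three bounds into $H(Y')\le H(X')+H(Y'\cnd X')$ and multiply by $M/R$. By the choice of $R$ we get
\[
M\,\E|Y|\le Nh_l(\alpha_N)+MH(Y\cnd X)+O(M\log L).
\]
Together with~\eqref{eq:stage} and $M\,\E|P|\le|p|$ this gives
\[
MH(X)\le Nh_l(\alpha_N)+|p|+O(M\log L).
\]
Now apply~\eqref{eq:code}, where $z$ is the output of the dropped round. For some $s$ that depends on $L$ but not on $l$,
\[
\limsup_N\left(\frac{\KD^s(\alpha_N)}{N}-h_l(\alpha_N)\right)\le\tau+O\left(\frac{\log L}{L}\right).
\]
Since $l$ is arbitrary, Lemma~\ref{lem:blocks}(ii) shows that the right hand side is an upper bound for $\depth(\alpha)$. It remains to let $L\to\infty$.
\end{proof}

\subsection{Uniform oracles for random strings}

We turn to the construction of oracles, and first solve a finite problem. Given a random $n$-bit string $A$, we look for a \emph{uniform oracle} for it, i.e., a uniformly distributed $n$-bit string $B$ jointly distributed with $A$. We want $h_k(A\cnd B)$ to be small for block sizes $k$ that do not grow with $n$.

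It is enough to make $B$ almost uniform, because of Marton's coupling~\cite{marton}. Let $\eta$ be the binary entropy function, and let $\varphi(t)=\eta(\min(\sqrt t,1/2))$. This function is non-decreasing and tends to $0$ as $t\to0$.

\begin{lemma}\label{lem:repair}
Let $A,B$ be random $n$-bit strings with $H(B)\ge(1-t)n$. Then $A$ has a uniform oracle $B'$ such that for all $k\le n$
\[
h_k(A\cnd B')\le h_k(A\cnd B)+\varphi(t),\qquad h_k(B'\cnd A)\le h_k(B\cnd A)+\varphi(t).
\]
\end{lemma}

\begin{proof}
Let $p_i$ be the probability that the $i$th bit of $B$ is $1$, given the previous bits of $B$. When this bit takes its more probable value, flip it, using fresh randomness, with the probability that makes the result unbiased. The resulting string $B'$ is uniform, and the $i$th bit is flipped with probability $\E|p_i-1/2|$.

Pinsker's inequality gives $(p-1/2)^2\le1-\eta(p)$, and $\sum_i\E(1-\eta(p_i))=n-H(B)\le tn$. By the Cauchy--Schwarz inequality, the expected fraction of flipped bits is at most $\sqrt t$; it is also at most $1/2$. Hence $h_k(B\oplus B')\le h_1(B\oplus B')\le\varphi(t)$, and both inequalities follow.
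\end{proof}

At the largest scale $k=n$ the problem is easy, and it can be solved without touching the smaller scales. We use the familiar fact that extreme couplings have small support.

\begin{lemma}\label{lem:sparse}
Every random $n$-bit string $A$ has a uniform oracle $B'$ with $H(A\cnd B')\le2$. Moreover, if a uniform oracle $B$ and a block size $k<n$ are given, we may require that $(A^{(k)},B'^{(k)})$ has the same distribution as $(A^{(k)},B^{(k)})$.
\end{lemma}

\begin{proof}
A joint distribution is a non-negative vector indexed by pairs of strings. The requirements on the two marginals and on the $k$-bit blocks are linear equations, and there are at most $2^n+2^n+4^k\le3\cdot2^n$ of them. They define a non-empty polytope. A vertex of this polytope has at most $3\cdot2^n$ non-zero coordinates. For this vertex $H(A,B')\le n+2$, while $H(B')=n$.
\end{proof}

Alternating the two operations, we get an oracle that is good at many scales at once, provided that the entropy of $A$ changes little between them.

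\begin{lemma}\label{lem:scales}
Let $n_1<\ldots<n_s=n$ be block sizes, let $A$ be a random $n$-bit string, and let $t_j=h_{n_j}(A)-h_{n_{j+1}}(A)$. Then $A$ has a uniform oracle $B$ such that
\[
h_{n_j}(A\cnd B)\le\frac2{n_j}+\sum_{i=j}^{s-1}\varphi(t_i)\qquad\text{for all }j\le s.
\]
\end{lemma}

\begin{proof}
We use induction on $s$; the case $s=1$ is Lemma~\ref{lem:sparse}. Let $k=n_{s-1}$ and $m=n/k$, and let $P$ be the distribution of $A^{(k)}$. For block sizes up to $k$, the strings $A^{(k)}$ and $A$ have the same block entropies. Apply the induction hypothesis to $A^{(k)}$, and view the resulting oracle as a channel (a randomized map) that transforms $P$ into the uniform distribution.

Apply this channel independently to each of the $m$ blocks of $A$, and call the result $\tilde B$. The pair $(A^{(k)},\tilde B^{(k)})$ has the distribution given by the induction hypothesis. The string $\tilde B$ need not be uniform, since the blocks of $A$ may be dependent. However, the Kullback--Leibler divergence of the distribution of $A$ from the product $P^m$ equals $mH(P)-H(A)=nt_{s-1}$. Our blockwise channel transforms $P^m$ into the uniform distribution and cannot increase the divergence. Therefore $n-H(\tilde B)\le nt_{s-1}$.

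By Lemma~\ref{lem:repair} we can make the oracle uniform, adding at most $\varphi(t_{s-1})$ to the bounds for $j<s$. Then Lemma~\ref{lem:sparse} provides the bound for $j=s$. It keeps the joint distribution of $k$-bit blocks, and hence all the other bounds.
\end{proof}

For deep sequences this is too wasteful: we pay $\varphi(t)$ for a gap $t$, while Theorem~\ref{th:formula} allows us to pay only $t$. The right price is obtained by hashing. The argument below is a variable-length version of the leftover hash lemma~\cite{ill}, close in spirit to the strong functional representation lemma~\cite{leg}.

\begin{lemma}\label{lem:hash}
Let $k\le n$. Every random $n$-bit string $A$ has a uniform oracle $B$ such that
\[
h_k(A\cnd B)\le h_k(A)-h_n(A)+\psi(k),\quad\text{where }\ \psi(k)=\frac{2+\log(k+1)}{k}+\varphi(1/k).
\]
\end{lemma}

\begin{proof}
Let $A_1,\ldots,A_m$ be the $k$-bit blocks of $A$. Let $p_i(a)$ be the probability of $A_i=a$ given the previous blocks $A_{<i}$, and let
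\[
r_i(a)=\min\bigl(k,\lfloor-\log p_i(a)\rfloor\bigr).
\]
Take a function $f\colon\{0,1\}^k\to\{0,1\}^k$. Let $\tilde B_i$ consist of the first $r_i(A_i)$ bits of $f(A_i)$, followed by $k-r_i(A_i)$ fresh random bits, and let $\tilde B=\tilde B_1\ldots\tilde B_m$.

\emph{For some $f$ the string $\tilde B$ is almost uniform.} Given $A_{<i}$, the probability of $\tilde B_i=b$ is $2^{-k}G_i(b)$, where $G_i(b)$ is the sum of $p_i(a)2^{r_i(a)}$ over all $a$ such that $f(a)$ and $b$ agree in the first $r_i(a)$ bits. So
\[
k-H(\tilde B_i\cnd A_{<i})=\E\log G_i(\tilde B_i).
\]
Now choose $f$ uniformly at random. Fix $A_{<i}$, $A_i$, $f(A_i)$ and the fresh bits; this determines $\tilde B_i$. In $G_i(\tilde B_i)$ the term with $a=A_i$ is at most $1$, and any other $a$ contributes $p_i(a)$ on average. So the average of $G_i(\tilde B_i)$ is at most $2$, and the average of its logarithm is at most $1$. Summing over $i$, we find an $f$ for which $\sum_iH(\tilde B_i\cnd A_{<i})\ge m(k-1)$, and we fix it. Given $A_{<i}$, the block $\tilde B_i$ is independent of $\tilde B_{<i}$. Hence $H(\tilde B_i\cnd\tilde B_{<i})\ge H(\tilde B_i\cnd A_{<i})$, and $H(\tilde B)\ge(1-1/k)n$.

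\emph{Few fresh bits are used.} We have
\[
r_i(a)\ge-\log p_i(a)-1-\log\bigl(1+2^{-k}/p_i(a)\bigr).
\]
Since $\E[2^{-k}/p_i(A_i)]\le1$, this gives $\E r_i(A_i)\ge H(A_i\cnd A_{<i})-2$, and therefore $\sum_i\E r_i(A_i)\ge H(A)-2m$. To describe a block of $\tilde B$ given the corresponding block of $A$, it is enough to give the number $r_i(A_i)$ and the fresh bits; neither $i$ nor the previous blocks are needed. Thus
\[
h_k(\tilde B\cnd A)\le1-h_n(A)+\frac{2+\log(k+1)}{k}.
\]

Lemma~\ref{lem:repair} now gives a uniform oracle $B$ with $h_k(B\cnd A)\le1-h_n(A)+\psi(k)$. Since $h_k(B)=1$, the chain rule finishes the proof.
\end{proof}

\subsection{From random strings to sequences}

The statistics of $\alpha$ may change with time, so we construct the oracle piece by piece. Fix a power of two $q$. The first $q$ bits of $\alpha$ form the first piece. For each $m\ge0$, the bits at positions $q2^m+1,\ldots,q2^{m+1}$ form a group of $q$ pieces of length $2^m$. Denote the pieces by $x_1,x_2,\ldots$, and let $N_i=|x_1\ldots x_i|$. Then $N_{i+1}\le(1+1/q)N_i$.

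For each $i$, the weights $w_{ij}=|x_j|/N_i$ (where $j\le i$) have entropy at most $\log q+3$. Indeed, number the groups backwards, starting from $0$ and counting the first piece as a separate group. A random position in $\alpha_{N_i}$ has group number at least $r$ with probability at most $2^{1-r}$. So this number has expectation at most $2$, and its unary code has average length at most $3$.

For a fixed $k$, all but finitely many pieces consist of whole aligned $k$-bit blocks. If $N_{i-1}<N\le N_i$, the left inequality in~\eqref{eq:mix} gives $h_k(\alpha_N\cnd\beta_N)\le(1+1/q)h_k(\alpha_{N_i}\cnd\beta_{N_i})+o(1)$. Hence for every $\beta$ and every $k$
\begin{equation}\label{eq:cuts}
\Dim(\alpha\cnd\beta)\le(1+1/q)\limsup_ih_k(\alpha_{N_i}\cnd\beta_{N_i}).
\end{equation}

\begin{lemma}\label{lem:glue}
Suppose that for all large $i$ we are given a block size $l_i$ and a uniform oracle $B_i$ for the random string $A_i=x_i^{(l_i)}$, where $l_i\to\infty$ and $8^{l_i}\le|x_i|$. Then there is a normal sequence $\beta$ such that for every fixed $k$, as $i\to\infty$,
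\[
h_k(\alpha_{N_i}\cnd\beta_{N_i})\le\sum_{j\le i}w_{ij}h_k(A_j\cnd B_j)+\frac{\log q+3}{k}+o(1).
\]
\end{lemma}

The finitely many undefined terms of the sum are omitted; their total weight is $o(1)$.

\begin{proof}
The piece $x_i$ has $M_i=|x_i|/l_i$ blocks. Assign an oracle block to each of them so that the number of pairs $(a,b)$ differs from $M_i\Pr[A_i=a,B_i=b]$ by at most $1$, for all $a$ and $b$. This is possible, since for each $a$ these target numbers add up to the number of occurrences of $a$. We get a string $y_i$ of length $|x_i|$. Let $\beta=y_1y_2\ldots$, where the first few pieces are arbitrary.

The statistical distance between $(x_i^{(l_i)},y_i^{(l_i)})$ and $(A_i,B_i)$ is at most $4^{l_i}/M_i\le l_i2^{-l_i}$. It tends to zero, and it does not increase when we pass to $k$-bit blocks. So $h_k(x_i\cnd y_i)-h_k(A_i\cnd B_i)\to0$, and the required inequality follows from~\eqref{eq:mix}.

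For the same reason the frequency of each aligned $k$-bit block in $y_i$, and hence in $\beta_{N_i}$, tends to $2^{-k}$. Every long prefix $\beta_N$ is contained in some $\beta_{N_i}$ with $N_i\le2N$, so all the frequencies in $\beta_N$ are at most $2\cdot2^{-k}+o(1)$. Thus $\liminf_Nh_k(\beta_N)\ge1-1/k$ for every $k$. We conclude that $\dim(\beta)=1$, i.e., $\beta$ is normal.
\end{proof}

\subsection{From depth to normal oracles}

Now we can finish the proof of Theorem~\ref{th:formula}. Fix $k$ and let $q=k$. For each $l\ge k$, the inequality
\[
h_k(\alpha_{N_i})-h_l(\alpha_{N_i})\le d_k(\alpha)+1/l
\]
holds for all large $i$. Choose non-decreasing block sizes $l_i\to\infty$ that grow so slowly that, for large $i$, it holds with $l=l_i$ and also $8^{l_i}\le|x_i|$. Take the oracles $B_i$ from Lemma~\ref{lem:hash}. Then the sum in Lemma~\ref{lem:glue} is at most
\[
\sum_{j\le i}w_{ij}h_k(x_j)-\sum_{j\le i}w_{ij}h_{l_j}(x_j)+\psi(k).
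\]
By~\eqref{eq:mix}, the first sum here is at most $h_k(\alpha_{N_i})+o(1)$.

To bound the second sum from below, merge the pieces that cover the first $ql_i$ positions into one. Its weight is $ql_i/N_i=o(1)$, and merging does not increase the entropy of the weights. All the other pieces consist of whole aligned $l_i$-bit blocks, and for them $h_{l_j}(x_j)\ge h_{l_i}(x_j)$ by monotonicity. Since $(\log q+3)/l_i\to0$, the right inequality in~\eqref{eq:mix} shows that the second sum is at least $h_{l_i}(\alpha_{N_i})-o(1)$.

So the difference of the two sums is at most $d_k(\alpha)+o(1)$. By Lemma~\ref{lem:glue} and~\eqref{eq:cuts} there is a normal $\beta$ with
\[
\Dim(\alpha\cnd\beta)\le\left(1+\frac1k\right)\left(d_k(\alpha)+\psi(k)+\frac{\log k+3}{k}\right).
\]
The right hand side tends to $\depth(\alpha)$ as $k\to\infty$. Together with~\eqref{eq:star} and Lemma~\ref{lem:lower}, this proves Theorem~\ref{th:formula}.

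\subsection{One oracle for a shallow sequence}\label{subsec:shallow}

In Theorem~\ref{th:zero}, (a) implies (b) by~\eqref{eq:star}, and (b) implies (c) by Lemma~\ref{lem:lower}. It remains to derive (a) from (c). The oracle of the previous section depends on $k$. To get one oracle for all scales, we use Lemma~\ref{lem:scales} instead of hashing.

We need to know that a small entropy gap is inherited by large parts of a string. Let $k\le l$, let a string $z$ consist of whole $l$-bit blocks, and let $x$ be a substring formed by some of these blocks. Then
\begin{equation}\label{eq:part}
h_k(x)-h_l(x)\le\frac{|z|}{|x|}\left(h_k(z)-h_l(z)+\frac1l\right).
\end{equation}
To see this, view $z$ as a mixture of $x$ and the rest. Apply the left inequality in~\eqref{eq:mix} for $k$ and the right one for $l$, and note that $h_k\ge h_l$ for the rest.

Let $\alpha$ be shallow. Fix numbers $\tau_j>0$ with $\varphi(\tau_j)\le2^{-j}$. Since $d_k(\alpha)\to0$, there are block sizes $n_1<n_2<\ldots$ such that $2d_{n_j}(\alpha)+2/n_j<\tau_j$. Take $q=1$, so that $x_i$ is the second half of $\alpha_{N_i}$ for $i>1$. By~\eqref{eq:part}, for each $j$ and all large $i$ we have
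\[
h_{n_j}(x_i)-h_{n_{j+1}}(x_i)\le\tau_j.
\]
Choose $s(i)\to\infty$ so slowly that, for large $i$, this holds for all $j<s(i)$, and $l_i=n_{s(i)}$ satisfies $8^{l_i}\le|x_i|$. Lemma~\ref{lem:scales} gives uniform oracles $B_i$ such that
\[
h_{n_j}(A_i\cnd B_i)\le2/n_j+2^{1-j}\qquad\text{for all }j\le s(i).
\]
Let $\beta$ be the normal sequence obtained from them by Lemma~\ref{lem:glue}. Using~\eqref{eq:cuts} with $k=n_j$, we get $\Dim(\alpha\cnd\beta)\le2(5/n_j+2^{1-j})$. This holds for every $j$, so $\Dim(\alpha\cnd\beta)=0$. Theorem~\ref{th:zero} is proven.

\subsection{When there is no best oracle}

Now we prove Theorem~\ref{th:gap}. Recall that $w_k$ is the concatenation of all $k$-bit strings; its length $k2^k$ is a power of two. Choose block sizes $k(1),k(2),\ldots$ so that each size appears infinitely often. Let $\gamma$ coincide with the periodic sequence $w_{k(i)}w_{k(i)}\ldots$ at positions $i!+1,\ldots,(i+1)!$. For each $k$ there is an infinite set $S_k$ of lengths $N$ along which $\gamma_N$ differs from a prefix of $w_kw_k\ldots$ in $o(N)$ positions. Along $S_k$ we have $h_k(\gamma_N)\to1$, while $h_l(\gamma_N)\to0$ for $l=k2^k$. So $\depth(\gamma)=1$.

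For $\delta\in(0,1)$ we add noise. Choose $p\in(0,1/2)$ with $\eta(p)=1-\delta$, and get $\alpha$ by flipping each bit of $\gamma$ independently with probability $p$. Let $W(a\cnd c)$ be the probability that this noise turns a block $c$ into $a$. By the strong law of large numbers, almost surely the following holds for all $k$ and all $k$-bit blocks $a,c$: the frequency of the aligned pair $(a,c)$ in $(\alpha_N,\gamma_N)$ differs by $o(1)$ from $W(a\cnd c)$ times the frequency of $c$ in $\gamma_N$. Fix such an $\alpha$.

We have $h_l(\alpha_N\cnd\gamma_N)\to1-\delta$ for every $l$, so
\[
1-\delta-o(1)\le h_l(\alpha_N)\le1-\delta+h_l(\gamma_N)+o(1).
\]
The left inequality gives $d_k(\alpha)\le\delta$. Along $S_k$ we have $h_k(\alpha_N)\to1$, so the right one, with $l=k2^k$, gives $d_k(\alpha)\ge\delta$. Thus $\depth(\alpha)=\delta$.

Suppose that $\Dim(\alpha\cnd\beta)\le\delta$ for a normal $\beta$. Then
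\[
\limsup_Nh_k(\alpha_N\cnd\beta_N)\le\delta+\eps_k,\quad\text{where }\eps_k\to0.
\]
Let $(A_k,B_k,C_k)$ be a limit point, in distribution, of the triples $(\alpha_N^{(k)},\beta_N^{(k)},\gamma_N^{(k)})$ for $N\in S_k$. The string $C_k$ is uniform, and $A_k$ is its noisy copy. The string $B_k$ is uniform and \emph{independent of} $C_k$. Indeed, a block of $w_kw_k\ldots$ is determined by its position modulo $k2^k$, and the aligned blocks of size $k2^k$ are equidistributed in $\beta$. Therefore
\begin{equation}\label{eq:tight}
h_k(C_k\cnd A_k,B_k)\ge h_k(C_k\cnd B_k)-h_k(A_k\cnd B_k)\ge1-\delta-\eps_k.
\end{equation}

Fix a block size $m$ with $\delta+\eps_m<1$, and let $(A,B,C)$ be a limit point of the triples $(A_k^{(m)},B_k^{(m)},C_k^{(m)})$ as $k\to\infty$. Again $C$ is uniform, $A$ is its noisy copy, and $B$ is uniform and independent of $C$. In particular, $A$ is uniform and $H(C\cnd A)=m(1-\delta)$. The pair $(A,B)$ is a limit point of the pairs $(\alpha_N^{(m)},\beta_N^{(m)})$, so
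\[
H(A\cnd B)\le m(\delta+\eps_m)<m.
\]
On the other hand, \eqref{eq:tight} and monotonicity give $H(C\cnd A,B)\ge m(1-\delta)=H(C\cnd A)$. Hence $B$ and $C$ are also independent given $A$. The two independence properties imply that for all $b$ and $c$
\[
\sum_aW(a\cnd c)\Pr[B=b\cnd A=a]=\Pr[B=b\cnd C=c]=2^{-m}.
\]
The matrix $W$ is a tensor power of $\left(\begin{smallmatrix}1-p&p\\p&1-p\end{smallmatrix}\right)$. It is invertible, since $p\ne1/2$, and it preserves constant vectors. So $\Pr[B=b\cnd A=a]=2^{-m}$ for all $a$ and $b$. Then $A$ and $B$ are independent and $H(A\cnd B)=m$, a contradiction. Theorem~\ref{th:gap} is proven.

\subsection{Dimension instead of strong dimension}\label{subsec:weak}

If the oracle has to help only for infinitely many prefixes, depth is no obstacle. Only one limit measure matters in this case, so the statement is to be expected from Sinai's theorem and the lifting theorem of Downarowicz and Weiss~\cite{dw}. We include it for comparison, with a direct proof.

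\begin{proposition}
For every $\alpha$ there is a normal $\beta$ with $\dim(\alpha\cnd\beta)=0$.
\end{proposition}

\begin{proof}
Take $q=1$ and the numbers $\tau_j$ from Section~\ref{subsec:shallow}. Choose an infinite set $S$ of indices $i$ along which $h_k(\alpha_{N_i})$ has a limit $e_k$ for every $k$. The numbers $e_k$ do not increase, so they converge, and there are block sizes $n_1<n_2<\ldots$ with $2^j(e_{n_j}-e_{n_{j+1}}+1/n_j)<\tau_j$.

For $1\le r<i$ the piece $x_{i+1-r}$ makes up a fraction $2^{-r}$ of $\alpha_{N_i}$. By~\eqref{eq:part}, for every $s$ and all large $i\in S$,
\[
h_{n_j}(x_{i+1-r})-h_{n_{j+1}}(x_{i+1-r})\le\tau_j\qquad\text{whenever }1\le r\le j<s.
\]
For each $s$ choose such an index $i=i_s$, so large that the pieces $x_{i+1-s},\ldots,x_i$ have lengths at least $8^{n_s}$ and come after those chosen for smaller $s$. For the piece $x_{i+1-r}$, use block size $n_s$ and the oracle given by Lemma~\ref{lem:scales} for the scales $n_r,\ldots,n_s$. For all the remaining pieces use independent uniform oracles, with any admissible block sizes. Lemma~\ref{lem:glue} gives a normal $\beta$.

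Consider the sum in that lemma for $k=n_j$ and $i=i_s$, where $s\ge j$. The pieces with $r\le j$ contribute at most $2/n_j+2^{1-j}$, and the other pieces have total weight $2^{-j}$. So $\dim(\alpha\cnd\beta)\le5/n_j+3\cdot2^{-j}$ for every $j$.
\end{proof}

\section*{Final remarks}

\textbf{Questions}. Our arguments leave the following points open.

\begin{itemize}
\item The oracle of Section~\ref{subsec:shallow} is read in longer and longer blocks. In terms of gambling this means larger and larger look-ahead. Does every shallow sequence have a normal oracle that works with no look-ahead, in the on-line setting suggested in~\cite{shen}?

\item If $\alpha$ is computable and shallow, can the normal oracle in Theorem~\ref{th:zero} be made computable? Our construction uses rates of convergence that need not be computable.

\item Theorem~\ref{th:gap} concerns synchronous oracles. Is the infimum of $\Dim^*(\alpha\cnd\beta)$ over normal $\beta$ always attained?
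\end{itemize}

\end{document}
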